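# Data, disturbances and state sensors: Sharp limits on unknown-input observers without persistent excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many state measurements are needed to estimate the state of an unknown discrete-time linear system whose disturbance is not assumed to be exciting. The system has $n$ states, $m$ known inputs and $r\ge1$ unknown inputs, which may enter both the state and the output equation. It is known to admit an unknown-input observer (UIO), and measurements are noise-free.

We first let an estimator with no control over the inputs consult a state sensor on demand. Then $n+2m+2r+1$ measurements suffice for an exact estimate at all times, and no estimator, linear or not, can guarantee even asymptotic convergence with fewer.

We then confine the measurements to an initial experiment of length $T$, assuming reachability from the known input and a random disturbance of unknown law. As $H\to\infty$ and $H/T\to0$, the minimax probability of an error in the next $H$ steps is asymptotic to $rH/T$ for stationary disturbances and to $c_rH/T$ for i.i.d. ones, where $c_r=\max_\lambda\lambda\,\mathbb P(\mathrm{Poisson}(\lambda)<r)$.

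## I. Introduction

State estimation in the presence of unmeasured inputs is a classical control problem, and its solvability conditions are well understood when a model is available [1], [2]. In recent years the model has been replaced by a recorded trajectory of inputs, outputs and states [3], [4]. State samples are indispensable, since inputs and outputs do not fix a basis of the state space. They are also the costly part of the record, as they call for dedicated sensors.

Disarò and Valcher [5] used behavior theory to extend data-driven UIO design to disturbances that also act on the output. They assume that the matrix with columns
$$(x(t),u(t),u(t+1),d(t),d(t+1)),\qquad t=0,\dots,T-2,$$
has full row rank, which requires $T\ge n+2m+2r+1$ state samples. The experimenter cannot enforce this assumption, because it involves the disturbance $d$. It is justified in [5] on the grounds that a random disturbance should be exciting over a long record. Related assumptions appear in [3], [4], [6]. However, a fault or an intermittent load may stay silent during the whole experiment.

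In this paper we remove the assumption and determine what can still be guaranteed for systems that admit a UIO.

- If the state sensor is available on demand, the optimal worst-case number of measurements is exactly $n+2m+2r+1$. Thus the smallest budget allowed by [5] suffices for *every* disturbance, and it cannot be lowered by one. For deterministic estimators, each input channel that can be driven during an initial phase saves exactly one measurement (Theorem 5).
- If the sensor is available only offline, randomness is a weak substitute for excitation. For systems reachable from the known input, the best failure probability over $H\ll T$ steps is of order $H/T$. We find the sharp constants for stationary and for i.i.d. disturbances (Theorem 12).

Some of our tools are known. Requesting a label only when a regressor leaves the span of its predecessors is the "knows what it knows" rule of Li, Littman and Walsh [7], and our choice of inputs in Section IV follows van Waarde [8]. Lower bounds in the model of [7] do not apply here, since our regressors obey the dynamics and our estimators may be wrong at every instant. The bound $r/(N+1)$ on the probability that an i.i.d. vector in $\mathbb R^r$ leaves the span of $N$ earlier ones is a standard leave-one-out estimate (cf. [9]). We replace it with the exact maximum. An analogous extremal problem for finite alphabets is studied in [10].

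Among recent works, [11] treats output prediction without persistent excitation, and [12] proves a linear regret bound from below for state estimation from outputs alone. To our knowledge, neither of the two minimax problems considered here has been solved in the literature.

Section II states the problems, and Section III collects some facts about short pieces of trajectories. Sections IV and V treat on-demand and offline measurements, respectively. Examples are given in Section VI, and conclusions in Section VII.

**Notation.** We write $[h,k]$ for $\{h,\dots,k\}$, $e_i$ for the $i$-th canonical vector, and $(a,b)$ for the stacking of two vectors. A square matrix is Schur if its eigenvalues lie in the open unit disk. $\mathrm{Bin}(N,q)$ is a binomial random variable, and $[z^t]G$ is the coefficient of $z^t$ in the power series $G$.

## II. Problem formulation

As in [5], the system $\Sigma$ is
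$$x(t+1)=Ax(t)+Bu(t)+Ed(t),\qquad y(t)=Cx(t)+Du(t)+Fd(t),\tag{1}$$
with $t\in\mathbb Z_+$, $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^p$ and $d(t)\in\mathbb R^r$. The matrix $[E^\top\ F^\top]^\top$ has rank $r$. We fix $n\ge1$, $m\ge0$ and $1\le r\le p$, and denote by $\mathcal S$ the class of all such systems that admit a UIO in the sense of [5, Definition 1].

By [5, Theorem 6 and proof of Theorem 12], $\Sigma\in\mathcal S$ if and only if there exist a Schur matrix $A^*$ and a matrix $S$ such that every trajectory of $\Sigma$ satisfies
$$x(t+1)=A^*x(t)+S\,\big(u(t),y(t),u(t+1),y(t+1)\big).\tag{2}$$
In particular, $\mathcal S$ is closed under changes of the state basis.

**Definition 1.** An *estimator* knows $n,m,p,r$, but not the matrices of $\Sigma$. At each time $t$ it reads $u(t)$ and $y(t)$, may measure the current state $x(t)$ before or after doing so, and returns $\hat x(t)$. Its decisions are arbitrary functions of what it has seen.

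For a given $m_0\in[0,m]$, it may also assign the first $m_0$ entries of $u$, denoted by $u_a$, during an initial phase. It chooses when this phase ends, and must end it in every run.

The estimator is *convergent* if $x(t)-\hat x(t)\to0$ for every $\Sigma\in\mathcal S$, every $x(0)$, every $d$ and every choice of the unassigned inputs.

**Problem 1.** Find the least $K(m_0)$ such that some deterministic convergent estimator makes at most $K(m_0)$ state measurements in every run.

An *offline estimator of length $T$* is a measurable, possibly randomized estimator that assigns all of $u$ and measures $x$ on $[0,T-1]$, and does neither afterwards. Given a family $\mathcal P$ of laws for the process $d$, which is independent of the estimator's randomness, set
$$R(T,H)\triangleq\inf\ \sup\ \mathbb P\big(\hat x(t)\ne x(t)\text{ for some }t\in[T,T+H-1]\big).$$
The infimum is over offline estimators of length $T$. The supremum is over $\Sigma\in\mathcal S$ with $(A,B)$ reachable, initial states, inputs from time $T$ on, and laws in $\mathcal P$. We write $R^\circ(T,H)$ when the systems are further restricted to $\operatorname{rank}F=r$.

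**Problem 2.** Find $R(T,H)$ when $\mathcal P$ consists of all stationary laws, or of all i.i.d. laws.

## III. Some basic facts about windows

Set $v(t)=(x(t),u(t),y(t))$, and call $(v(t),v(t+1))$ a *window*. From the first $t\ge1$ samples of a trajectory, define
$$\mathcal V_t\triangleq\operatorname{span}\{v(s):s\le t-1\},\qquad \mathcal W_t\triangleq\operatorname{span}\{(v(s),x(s+1)):s\le t-2\},$$
$$\mathcal G_t\triangleq\{(v,v'):\ v'=(x',u',y')\in\mathcal V_t,\ (v,x')\in\mathcal W_t\}.$$
Let $\mathcal V_t^0$ consist of the vectors in $\mathcal V_t$ with zero state component. The subspaces $\mathcal G_t$ are nested. Each contains the span of the recorded windows, which is the space used in [5].

**Proposition 2.** *Let $\Sigma\in\mathcal S$. Then:*

*(i) if $\big(v(t-1),(\xi,u(t),y(t))\big)\in\mathcal G_s$ for some $s$, then $\xi=x(t)$;*

*(ii) $\dim\mathcal G_t=\dim\mathcal W_t+\dim\mathcal V_t^0\le n+2m+r+\operatorname{rank}F$.*

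*Proof.* By linearity, every element of $\mathcal W_s$ satisfies both equations in (1) for some disturbance value, and every element of $\mathcal V_s$ satisfies the second one. Hence every element of $\mathcal G_s$ is a window of some trajectory of $\Sigma$, and satisfies (2). This proves (i).

The map $(v,v')\mapsto(v,x')$ sends $\mathcal G_t$ onto $\mathcal W_t$, because $\mathcal G_t$ contains the recorded windows. Its kernel is $\{0\}\times\mathcal V_t^0$. Finally, (1) gives $\dim\mathcal W_t\le n+m+r$ and $\dim\mathcal V_t^0\le m+\operatorname{rank}F$. ∎

## IV. On-demand approach to state estimation

We begin with the upper bound.

**Proposition 3.** *There is a deterministic estimator that, for every $\Sigma\in\mathcal S$ and in every run, returns $\hat x(t)=x(t)$ for all $t$ and makes at most $n+2m+r+\operatorname{rank}F+1-m_0$ state measurements.*

*Proof.* In the initial phase, measure $x(t)$ and then choose $u_a(t)$ so that
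$$(x(t),u_a(t))\notin\operatorname{span}\{(x(s),u_a(s)):s<t\}.$$
End the phase at the first time $\tau\le n+m_0$ at which this is impossible. By then $\tau+1$ measurements have been made, and $\dim\mathcal W_{\tau+1}=\tau$. At time $\tau$ the above span contains $\{x(\tau)\}\times\mathbb R^{m_0}$, and hence $\{0\}\times\mathbb R^{m_0}$. Therefore $\dim\mathcal V^0_{\tau+1}\ge m_0$, and $\dim\mathcal G_{\tau+1}\ge\tau+m_0$.

At each time $t>\tau$, look for $\xi$ such that
$$\big(v(t-1),(\xi,u(t),y(t))\big)\in\mathcal G_t.\tag{3}$$
If there is one, return it. Otherwise measure $x(t)$. By Proposition 2(i) and induction, all estimates are exact, so the estimator always has the data needed for (3).

When it measures, the current window belongs to $\mathcal G_{t+1}\setminus\mathcal G_t$. By Proposition 2(ii), this happens at most $n+2m+r+\operatorname{rank}F-\tau-m_0$ times. ∎

One might expect to save measurements by asking only for convergence, since the estimator could then ignore transients and wait for informative instants. In the worst case nothing is saved.

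**Proposition 4.** *Every deterministic convergent estimator makes at least $n+2m+2r+1-m_0$ state measurements in some run.*

*Proof.* We repeatedly use the following observation.

$(*)$ Suppose that a run produces $(x,u,y)$, and that $(x',u,y)$ is a trajectory of some system in $\mathcal S$ with $x'-x\not\to0$. Then the run contains a measurement at an instant where $x'\ne x$.

Indeed, otherwise the estimator would take the same decisions and return the same estimates on both trajectories.

*Two families of systems.* In all the systems below, $y_j=d_j$ for $j\in[2,r]$ and $y_j=0$ for $j>r$. Set
$$\eta\triangleq y_1,\qquad w\triangleq(u,y_2,\dots,y_r)\in\mathbb R^{m+r-1}.$$
With the convention $x_0\triangleq\eta$, the first $n-1$ state equations are $x_i(t+1)=x_{i-1}(t)$. The remaining equations are
$$\Sigma^{\rm I}(\alpha,b):\qquad \eta=d_1,\qquad x_n(t+1)=x_{n-1}(t)+\alpha\big(x_n(t)-\eta(t)\big)+b^\top w(t),$$
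$$\Sigma^{\rm II}(b):\qquad \eta=x_n-b^\top w,\qquad x_n(t+1)=d_1(t),$$
where $|\alpha|<1$ and $b\in\mathbb R^{m+r-1}$.

Both families have the form (1), with $[E^\top\ F^\top]^\top$ of rank $r$. The first satisfies (2) with a triangular $A^*$ whose eigenvalues lie in $\{0,\alpha\}$. The second satisfies (2) with a nilpotent $A^*$, because $x_n(t+1)=\eta(t+1)+b^\top w(t+1)$. So all these systems belong to $\mathcal S$.

Take any signals $w(t)$, $t\ge0$, and $\eta(t)$, $t\ge-n$, and set
$$\bar x(t)\triangleq(\eta(t-1),\dots,\eta(t-n)),\qquad \nu(t)\triangleq\eta(t)-\eta(t-n).$$
Each of the systems can generate these signals with state $\bar x+e_n\Delta$, where
$$\Delta(t+1)=\alpha\big(\Delta(t)-\nu(t)\big)+b^\top w(t)\quad\text{for }\Sigma^{\rm I}(\alpha,b),\tag{4}$$
$$\Delta(t)=\nu(t)+b^\top w(t)\quad\text{for }\Sigma^{\rm II}(b).\tag{5}$$
In (4), $\Delta(0)$ is arbitrary.

We run the estimator on $\Sigma^{\rm I}(0,0)$ with state $\bar x$, and choose the signals in stages. For each stage we show that certain measurements would occur if the stage lasted forever. They therefore occur in finite time, and by causality we may then pass to the next stage.

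Until the last stage, $\eta(t)=1$ if $n$ divides $t$, and $\eta(t)=0$ otherwise. Thus $\nu=0$, and $\bar x$ cycles through $e_1,\dots,e_n$.

*First stage: $n+m_0+1$ measurements.* Set to zero the entries of $w$ other than $u_a$. After the initial phase, let $u_a$ take values in $\{0,e_1,\dots,e_{m_0}\}$, with arbitrarily long constant stretches of each value. For $(c,\beta,\delta_0)\in\mathbb R^{n+m_0+1}$, define
$$\delta(0)=\delta_0,\qquad \delta(t+1)=\tfrac12\delta(t)+\beta^\top u_a(t),\qquad \Gamma(t)=c^\top\bar x(t)+\delta(t).$$

Suppose that at most $n+m_0$ measurements are made, and choose a nonempty set of at most $n+m_0$ instants containing them. Since $\Gamma$ is linear in $(c,\beta,\delta_0)$, some nonzero triple makes $\Gamma$ vanish on this set. Necessarily $(c,\beta)\ne0$, since otherwise $\Gamma(t)=2^{-t}\delta_0$ never vanishes. Scale the triple so that $|c_n|<1$. Then $I+e_nc^\top$ is invertible, and
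$$\bar x+e_n\Gamma=(I+e_nc^\top)\Big(\bar x+e_n\frac{\delta}{1+c_n}\Big).$$
By (4), this is a state trajectory, with the same $(u,y)$, of a system similar to $\Sigma^{\rm I}\big(\tfrac12,(\beta,0)/(1+c_n)\big)$. Hence $(*)$ forces $\Gamma\to0$.

The sequence $\delta$ is bounded, so it approaches $0$ along long stretches with $u_a=0$. This gives $c=0$. Along long stretches with $u_a=e_j$ it approaches $2\beta_j$, which gives $\beta=0$, a contradiction. We end the stage once the initial phase is over and $n+m_0+1$ measurements have been made.

*Intermediate stages: two measurements each.* For $j=m_0+1,\dots,m+r-1$ in turn, let $w_j$ take the values $1,0,1,0,\dots$, while all other entries of $w$ are zero. Note that $w_j$ has been zero before this stage.

By (5), $\Sigma^{\rm II}(e_j)$ produces $\Delta(t)=w_j(t)$. By (4), $\Sigma^{\rm I}(0,e_j)$ with $\Delta(0)=0$ produces $\Delta(t)=w_j(t-1)$. Neither sequence tends to zero, and their supports are disjoint subsets of the current stage. By $(*)$, the estimator measures at least once on each support.

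*Last stage: two measurements.* Let this stage start at $t_0$, and set $w=0$. Define $\eta$ by prescribing $\nu(t_0+2ni)=(-1)^i$ for $i\ge0$, and $\nu=0$ elsewhere. Call the instants $t_0+2ni$ *pulses*.

The system $\Sigma^{\rm II}(0)$ produces $\Delta=\nu$, so by $(*)$ the estimator measures at some pulse. If its first measurement in this stage is not at a pulse, it makes two, as required.

Suppose instead that the first one is at a pulse $t_1$. With $\Delta(0)=0$, the systems $\Sigma^{\rm I}(\pm\frac12,0)$ produce
$$\Delta_\pm(t)=-\sum_{s<t}(\pm\tfrac12)^{t-s}\nu(s).$$
Both sequences vanish up to time $t_0$. They coincide at every pulse, since pulses are an even number of steps apart, and their common value there has modulus at most $\sum_{i\ge1}4^{-i}=\frac13$. By (4), they differ by at least $\frac23$ one step after each pulse.

Now run the estimator on the trajectory with state $\bar x+e_n\Delta_+$. It acts as before, up to and including the decision to measure at $t_1$. By $(*)$, applied to $\bar x+e_n\Delta_-$, it also measures at some instant after $t_0$ that is not a pulse.

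In either case, some run contains at least
$$(n+m_0+1)+2(m+r-1-m_0)+2=n+2m+2r+1-m_0$$
measurements. ∎

Since $\operatorname{rank}F\le r$, Propositions 3 and 4 together solve Problem 1.

**Theorem 5.** *For all $n\ge1$, $0\le m_0\le m$ and $1\le r\le p$,*
$$K(m_0)=n+2m+2r+1-m_0.$$
*The minimum is attained by an estimator whose error is identically zero.*

**Remark 6.** The lower bound uses only bounded signals and systems with Schur $A$. For $m_0=0$ it also covers randomized estimators that, on each trajectory, almost surely converge and respect the budget. Indeed, each system and trajectory in the proof can be specified by finitely many switching and measurement times, so only countably many are involved. A single realization of the randomness would then succeed on all of them, which the proof excludes.

**Remark 7.** Relation (2) holds on $\mathcal G_t$. Hence the algorithm of [5, Remark 13], applied to a kernel representation of $\mathcal G_t$, always returns a Schur recursion that holds on $\mathcal G_t$. This recursion computes $\xi$ whenever (3) is solvable. The optimal estimator is thus an observer of the type in [5], redesigned after each measurement.

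If it is known that $D=0$ and $F=0$, as in [4], then $u(t+1)$ can be deleted from the windows. They then span at most $n+m+r$ dimensions, and a span test uses at most $n+m+r+1$ measurements. The doubling of $m$ and $r$ in $K(0)$ is therefore caused by the general output equation of [5].

## V. Offline approach to state estimation

Throughout this section $m\ge1$, $H\ge1$ and $N\triangleq T-1\ge n+m+r$. Set
$$\mathcal L\triangleq\operatorname{span}\{d(0),\dots,d(N-1)\},$$
$$\Pi(N,H)\triangleq\sup_{\mathcal P}\ \mathbb P\big(d(t)\notin\mathcal L\text{ for some }t\in[N,N+H-1]\big).$$
We first reduce Problem 2 to the computation of $\Pi$.

**Proposition 8.** *Let $(A,B)$ be reachable, and fix $x(0)$ and $d$. For almost every $u(0),\dots,u(N-1)$, the vectors $(x(t),u(t),d(t))$, $t\in[0,N-1]$, span $\mathbb R^{n+m}\times\mathcal L$.*

*Proof.* If they do not, there exist $(a,b)\ne0$ and $c\in\mathcal L$ such that
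$$a^\top x(t)+b^\top u(t)+c^\top d(t)=0,\qquad t\in[0,N-1].\tag{6}$$
Set $\gamma_0=b^\top$ and $\gamma_k=a^\top A^{k-1}B$ for $k\ge1$, and let $k$ be the first index with $\gamma_k\ne0$. By reachability, $k\le n$, and the pairs $(a,b)$ with $\gamma_0=\dots=\gamma_{k-1}=0$ form a space of dimension at most $n+m-k$.

Choose $i$ with $\gamma_ke_i\neq0$, and normalize so that $\gamma_ke_i=1$. For fixed $k$ and $i$, the triple $(a,b,c)$ then ranges over an affine space of dimension at most $n+m+r-k-1<N-k$. The equations (6) with $t\ge k$ determine recursively the $N-k$ numbers $u_i(0),\dots,u_i(N-1-k)$, as polynomials in $(a,b,c)$ and in the other input entries. The exceptional inputs thus lie in finitely many polynomial images of spaces of dimension less than $mN$, and form a null set. ∎

**Proposition 9.** *For every family $\mathcal P$,*
$$\Pi(N,H)=R^\circ(T,H)\le R(T,H)\le\Pi(N,H+1).$$

*Proof.* For the upper bounds, apply independent Gaussian inputs. By Proposition 8, almost surely $\mathcal W_T$ contains every transition of (1) whose disturbance lies in $\mathcal L$. Hence $\mathcal G_T$ contains every window whose two disturbance values lie in $\mathcal L$. The rule (3), with $\mathcal G_T$ in place of $\mathcal G_t$, is then exact on $[T,T+H-1]$ whenever $d(N),\dots,d(N+H)\in\mathcal L$.

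If $\operatorname{rank}F=r$, then $v(t)$ determines $d(t)$ and hence $x(t+1)$. In this case $x(t+1)$ can be read from $\mathcal W_T$, and the condition on $d(N+H)$ is not needed.

For the lower bound, fix a reachable pair $(A,B)$ with $A$ Schur, and consider
$$x(t+1)=Ax(t)+Bu(t)+e_1\theta^\top d(t),\qquad y(t)=(d(t),0),$$
with $x(0)=0$ and zero input from time $T$ on. For each $\theta\in\mathbb R^r$, this system belongs to $\mathcal S$ and has $\operatorname{rank}F=r$. Draw $\theta$ independently from $\mathcal N(0,\kappa^2I)$, with $\kappa>0$.

Condition on $d$, on the estimator's randomness and on the orthogonal projection of $\theta$ onto $\mathcal L$. This fixes everything the estimator sees. Suppose that $t\in[N,N+H-1]$ is the first time with $d(t)\notin\mathcal L$. Then $x(t)$ is fixed too, whereas $x_1(t+1)$ is Gaussian with standard deviation $\kappa\operatorname{dist}(d(t),\mathcal L)>0$. So $\hat x(t+1)\ne x(t+1)$ almost surely on this event. Averaging over $\theta$ gives $R^\circ(T,H)\ge\Pi(N,H)$. The inequality $R^\circ\le R$ holds by definition. ∎

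Letting $\kappa\to\infty$ shows that the lower bound persists if only errors above a fixed tolerance are counted. We now evaluate $\Pi$.

**Proposition 10.** *For stationary disturbances, $\Pi(N,H)=\min\{1,\ rH/(N+H)\}$.*

*Proof.* Let $a_t$ be the probability that $d(t)\notin\operatorname{span}\{d(s):s<t\}$. By stationarity $a_t$ is nonincreasing, and $\sum_ta_t\le r$ because the span grows at most $r$ times. Hence $a_N+\dots+a_{N+H-1}\le rH/(N+H)$.

Conversely, set $l=\min\{r,\lceil(N+H)/H\rceil\}$. Consider the sequence of period $N+H$ that equals $e_{i+1}$ at position $iH$, for $i\in[0,l-1]$, and is zero elsewhere. A uniformly random shift makes it stationary. Each nonzero value occurs exactly once in $[0,N+H-1]$, and at least one falls among the last $H$ instants for exactly $\min\{rH,N+H\}$ of the $N+H$ shifts. ∎

Independence improves the constant. The worst law turns out to be one that is usually zero and otherwise in general position.

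**Proposition 11.** *For i.i.d. disturbances,*
$$\Pi(N,1)=\pi_r(N)\triangleq\max_{0\le q\le1}\ q\,\mathbb P(\mathrm{Bin}(N,q)<r).$$

*Proof.* The law
$$\mu_q=(1-q)\delta_0+q\,\mathcal N(0,I_r),\tag{7}$$
where $\delta_0$ is the unit mass at zero, gives the probability $q\,\mathbb P(\mathrm{Bin}(N,q)<r)$. It remains to prove the upper bound for an arbitrary law $\mu$.

*Reduction to a polynomial.* The span of the samples drawn so far is a Markov chain. It leaves a subspace $\mathcal M$ with probability $\mu(\mathbb R^r\setminus\mathcal M)$ at each step, and its destination is independent of the waiting time.

Condition on the visited subspaces $\{0\}=\mathcal M_0\subset\mathcal M_1\subset\cdots$. The waiting times are then independent and geometric, with parameters $q_i=\mu(\mathbb R^r\setminus\mathcal M_{i-1})$. We set $q_i=0$ once the chain has stopped, so that
$$1\ge q_1\ge\dots\ge q_r\ge0.\tag{8}$$
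Write $h_q=1/(1-(1-q)z)$ and $g_q=qzh_q$. The conditional probability of a jump at draw $N+1$ is the polynomial
$$U(q_1,\dots,q_r)=[z^{N+1}]\sum_{i=1}^r g_{q_1}\cdots g_{q_i}.$$
Since $U(q,\dots,q)=q\,\mathbb P(\mathrm{Bin}(N,q)<r)$, it suffices to show that a maximizer of $U$ on (8) has equal entries.

*Two properties of power series.* Call a series *log-concave* if its coefficient sequence is nonnegative, log-concave and without internal zeros. Products of such series are log-concave [13]. Call a series with nonnegative coefficients *rising* if its coefficients are nondecreasing on $[0,N+1]$. Set $\nabla G=[z^{N+1}](1-z)G$. Then:

(a) a log-concave $G$ with $[z^{N+1}]G>0$ and $\nabla G\ge0$ is rising;

(b) the product of a rising series and a series with nonnegative coefficients is rising.

*Optimality conditions.* Suppose that a maximizer has $a\triangleq q_j>q_{j+1}=\dots=q_r\triangleq b$ for some $j<r$. Set $k=r-j$ and
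$$V=\sum_{i=0}^{k-1}g_b^{\,i},\qquad P=h_a\,g_{q_1}\cdots g_{q_j},\qquad Q=z\,h_bV\,P.$$
Both a small decrease of $q_j$ and a small increase of $q_{j+1}$ preserve (8). Since $\partial g_q/\partial q=(1-z)zh_q^2$, we obtain
$$0\le a\frac{\partial U}{\partial q_j}=\nabla(P+bQ),\qquad 0\ge\frac{\partial U}{\partial q_{j+1}}=\nabla\Big(Q\,\frac{h_b}{h_a}\Big).\tag{9}$$

The coefficients of $h_bV$ are $\rho_t=\mathbb P(\mathrm{Bin}(t,b)<k)>0$, and
$$1-\frac{\rho_{t+1}}{\rho_t}=b\,\frac{\mathbb P(\mathrm{Bin}(t,b)=k-1)}{\mathbb P(\mathrm{Bin}(t,b)<k)}.$$
This quantity is zero for $t<k-1$. It is nondecreasing afterwards, because $\binom ti/\binom t{k-1}$ is nonincreasing in $t$ for $i\le k-1$. So $h_bV$ is log-concave, and therefore both $P$ and $Q$ are. Moreover, $[z^t]Q>0$ exactly when $t\ge j+1$, and $j+1\le N$.

We claim that $Q$ is rising. If $b=0$, this follows from $(1-z)Q=zP$. If $b>0$, the first inequality in (9) gives $\nabla Q\ge0$ or $\nabla P>0$. In the former case $Q$ is rising by (a). In the latter $P$ is rising by (a), and then $Q$ is rising by (b).

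Thus the coefficients of $(1-z)Q$ are nonnegative up to degree $N+1$, and the one of degree $j+1$ is positive. All coefficients of
$$h_b/h_a=1+(a-b)zh_b$$
are positive. It follows that $\nabla(Qh_b/h_a)>0$, which contradicts (9). ∎

We can now answer Problem 2.

**Theorem 12.** *Let $m\ge1$, $H\geq1$ and $N=T-1\ge n+m+r$.*

*(i) For stationary disturbances,*
$$\min\Big\{1,\frac{rH}{N+H}\Big\}=R^\circ(T,H)\le R(T,H)\le\frac{r(H+1)}{N+H+1}.$$

*(ii) For i.i.d. disturbances, $R^\circ(T,1)=\pi_r(N)$, and*
$$\max_{0\le q\le1}\big(1-(1-q)^H\big)\,\mathbb P(\mathrm{Bin}(N,q)<r)\le R(T,H)\le(H+1)\,\pi_r(N).$$

*(iii) For fixed dimensions, as $H\to\infty$ and $H/T\to0$, we have $R(T,H)\sim rH/T$ in case (i) and $R(T,H)\sim c_rH/T$ in case (ii), where*
$$c_r\triangleq\max_{\lambda\ge0}\ \lambda e^{-\lambda}\sum_{i=0}^{r-1}\frac{\lambda^i}{i!}.$$

*Proof.* Part (i) follows from Propositions 9 and 10. Part (ii) follows from Propositions 9 and 11, using the law (7) for the lower bound and a union bound for the upper one.

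For (iii), note that $\lambda\,\mathbb P(\mathrm{Bin}(N,\lambda/N)<r)$ converges, uniformly on compact sets, to the function defining $c_r$. For $N\ge2r$ and $\lambda\le N$ it is at most $\lambda e^{-\lambda/2}\sum_{i<r}\lambda^i/i!$. Hence $N\pi_r(N)\to c_r$. Taking $q=\lambda/N$ in the lower bound of (ii), with $\lambda$ the maximizer for $c_r$, gives the matching estimate. The stationary case is immediate from (i). ∎

**Remark 13.** The first constants are $c_1=1/e$, $c_2\approx0.840$ and $c_3\approx1.371$. By Remark 7, the upper bounds on $R$ are achieved by a single linear time-invariant observer, computed from $\mathcal G_T$ by the algorithm of [5] and initialized at $x(T-1)$. In the regime of (iii), neither adaptive experiments nor nonlinear estimators improve on its leading constant.

## VI. Examples

The first example compares the two ways of using the sensor. The second shows that the existence of a UIO cannot be weakened to the existence of a delayed observer, such as those studied in [14].

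**Example 14.** Take the dimensions of the example in [5], namely $n=3$, $m=1$, $p=2$ and $r=1$. By Theorem 5, eight measurements on demand give an exact estimate forever, for every system in $\mathcal S$ and all inputs. Without control of the input, seven do not even guarantee convergence.

Suppose instead that the sensor is available only offline, and that we require $R(T,1000)\le0.01$. For i.i.d. disturbances and $r=1$, Theorem 12 gives
$$\frac{H}{e(N+H)}\le R(T,H)\le\frac{H+1}{eN},$$
so the shortest adequate record has between $35{,}000$ and $37{,}000$ samples. For stationary disturbances it has between $99{,}001$ and $99{,}100$.

**Example 15.** For $\theta\in\{1,2\}$, consider
$$x_1(t+1)=\theta d(t),\qquad x_2(t+1)=x_1(t)/\theta,\qquad y(t)=x_2(t).$$
Since $x(t)=(\theta y(t+1),y(t))$, each system has an exact observer with one step of delay. Take any deterministic estimator that makes finitely many measurements in every run, and allow $\hat x(t)$ to depend even on all future data.

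Start with $\theta=1$, $x(0)=0$ and $d=0$. Choose $t_1\ge1$ later than the last measurement of this run, and change $d(t_1-1)$ to $1$. The earlier states and the outputs up to time $t_1$ are unchanged, so $x(t_1)$ is not measured. Repeat the argument on the modified run to obtain $t_2>t_1+2$, and so on.

Under the limiting disturbance, the two systems have the same output, and their states differ, by $e_1$, only at the unmeasured instants $t_i$. The estimates coincide, and so they fail to converge for at least one of the two systems.

## VII. Conclusions

We have quantified the cost of dropping the excitation assumption from data-driven UIO design, for noise-free systems that admit a UIO. With a state sensor available on demand and no control over the inputs, the worst-case cost is exactly $n+2m+2r+1$ measurements, the length of the shortest record allowed in [5]. With an offline sensor and a reachable pair $(A,B)$, a small failure probability over a long horizon requires a record proportional to that horizon, with sharp constants $r$ for stationary and $c_r$ for i.i.d. disturbances.

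For a fixed horizon and unrestricted $F$, our offline bounds differ by one step of the horizon. Closing this gap remains open.
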